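# Optimal Commitments to Unknown Suboptimal Partners in Cooperative Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how well an autonomous agent can assist a partner who makes mistakes, when it knows neither their joint reward nor how the mistakes arise. We work in the cooperative Stackelberg game of Kleine Büning, George and Dimitrakakis (2022), where the partner chooses noisily according to her optimal $Q$-values, and we let the first agent's commitment depend on the history. For communicating games in which the first agent's actions matter, and for a nonparametric class of behavioural models, we determine the optimal long-run value exactly. We then show that one commitment, depending only on the state and action sets, attains this value for all such games and partners within a single episode. For Boltzmann-rational partners, a simple commitment has bounded regret against the optimal joint policy. With stationary commitments, in contrast, it is NP-hard to improve on the guarantee obtained by ignoring the partner's mistakes.

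## 1 Introduction

An agent that works with a human faces two unknowns. It does not know what she wants, and it does not know how reliably she pursues it. The usual approach fixes a model of her mistakes, infers her reward under that model, and plans with the estimate. An error in the model then affects both the inference and the plan.

Kleine Büning et al. (2022) formulate this situation as a cooperative game. A learner $\mathcal A_1$ commits to a policy, and a human $\mathcal A_2$, who knows the joint reward, responds. They show that planning for a suboptimal human is problematic even when the reward is known. The learner may gain by spoiling an option that she could choose by mistake, so a policy that is best in all states need not exist. Their algorithms for this case come without guarantees. It remained open what the learner can achieve with a suboptimal partner, and how much it must know to achieve it.

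We answer both questions for long horizons, allowing commitments with memory. A mistake has a *true* cost, which is the reward it forgoes, and a *perceived* cost, which is the drop in the human's $Q$-value. The learner can set the perceived costs through promises about its own future behaviour, and so control how she errs. These promises must be kept, and keeping them uses up joint reward. We find that the least possible loss per step is

$$\lambda=\inf\ \max\{\text{average true cost},\ \text{average perceived cost}\}.$$

Our main result is that the learner can achieve this loss without knowing the reward, the transitions, the discount factor or the behavioural model.

**Outline and Contribution.** Section 2 reviews related work and Section 3 gives the setting. Section 4 establishes the formula above (Theorem 1) and a tight hardness result for stationary commitments (Theorem 2). Section 5 gives a horizon-free regret bound for Boltzmann-rational partners (Proposition 1), followed by the commitment that is optimal for all partners at once (Theorem 3). Section 6 discusses limitations. All proofs are in the Appendix.

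## 2 Related Work

**Inverse Reinforcement Learning.** Varying the environment helps to identify the reward of an optimal or entropy-regularised expert (Amin & Singh, 2016; Cao et al., 2021; Villin et al., 2026). These results assume a known behavioural model. Some assumption is unavoidable, since behaviour alone cannot separate preferences from irrationality (Armstrong & Mindermann, 2018). We assume that choices depend on optimal $Q$-values through an unknown function, and we never estimate the reward. In assistance games (Hadfield-Menell et al., 2016), Ananthakrishnan et al. (2026) obtain approximate regret guarantees by designing algorithms for both agents. We control only one.

**Cooperating with suboptimal partners.** Dimitrakakis et al. (2017) and Kleine Büning et al. (2022) propose approximate dynamic programming for this problem. Chen et al. (2023) learn commitments against myopic and far-sighted quantal followers, and Zhang (2026) removes the need to know the rationality parameter of a myopic follower. In both, the logit form is known, the leader observes its own rewards, and the benchmark is a Markov commitment. Gan et al. (2022) prove inapproximability for stationary strategies against an optimal follower with different interests. Like them, we reduce from independent set.

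**Commitments with memory.** Threats and linear programmes give optimal or near-optimal commitments against rational followers in known repeated games (Zuo & Tang, 2015; Collina et al., 2023). Tracking a promised value is a classical technique (Spear & Srivastava, 1987; Abreu et al., 1990). From contract theory we also borrow the idea of offering a naive agent an option that she wrongly expects to use (Eliaz & Spiegler, 2006). Closest in spirit is the result of Gottlieb & Zhang (2021) that the welfare loss from naive present bias vanishes under long contracts, but not when the bias is unknown. Our setting has no monetary transfers and behaves differently: the loss may persist, while ignorance adds nothing to it.

## 3 Setting

We consider a finite two-agent MDP $(\mathcal S,A_1,A_2,\mathcal P,r,\gamma)$ with joint reward $r:\mathcal S\times A_1\times A_2\to[0,1]$ and initial state $s_0$. Let $k=|A_2|\ge2$ and $H=1/(1-\gamma)$.

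**Interaction.** There is one episode.

1) $\mathcal A_1$ chooses a commitment $\sigma$, which $\mathcal A_2$ observes.
2) In step $t$, the commitment may toss a public coin with finitely many outcomes.
3) The agents simultaneously play $a_t$ and $b_t$, and both observe the actions and $s_{t+1}$.

The laws of the coin and of $a_t$ may depend on everything observed so far. The learner never observes rewards. A commitment is *stationary* if it tosses no coins and the law of $a_t$ depends only on $s_t$. This is the class used by Kleine Büning et al. (2022).

### 3.1 Preliminaries

A *plan* is a deterministic stationary joint policy. An agent *plays uniformly* if it draws its action privately and uniformly at random. The *gain* of a policy is its long-run average reward. We use two assumptions.

- **(A)** The game is communicating, i.e. the state chain is irreducible when both agents play uniformly.
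- **(B)** Let $g$ be the optimal joint gain, and let $g-\kappa$ be the best gain available to $\mathcal A_2$ when $\mathcal A_1$ plays uniformly. Then $\kappa>0$.

Assumption (B) says that the learner's actions matter. Given (A) and $|A_1|\ge2$, it holds for almost every $r$. Indeed, if $\kappa=0$, the linear programme for $g$ has an optimum that is not a vertex.

Under (A), the average-reward optimality equation has a solution $w$ (Puterman, 1994). This means that the *true loss*

$$\ell(s,a,b)=g+w(s)-r(s,a,b)-\sum_{s'}\mathcal P(s'\mid s,a,b)\,w(s')$$

is non-negative and vanishes in every state under some plan $\pi^*$.

**Behavioural Models for $\mathcal A_2$.** A commitment defines an MDP for $\mathcal A_2$ whose states are histories. Let $U(h)$ and $Q(h,b)$ be its optimal value and $Q$-value. The *gap vector* at $h$ is $\Delta=(U(h)-Q(h,b))_{b\in A_2}$. It is non-negative with minimum zero, and we call it *tie-free* if exactly one entry is zero. The human plays $b$ with probability $\rho(b\mid s,\Delta)$. Her *perceived loss* is

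$$\varphi(s,\Delta)=\sum_b\rho(b\mid s,\Delta)\,\Delta_b .$$

**Definition 1.** A behavioural model $\rho$ is *regular* if the following hold.

- **(R1)** On every bounded set of gap vectors, $\rho$ is bounded away from zero.
- **(R2)** There are $B_0,c_0>0$ such that, whenever $\Delta_{b'}\ge B_0$ for all $b'\ne b$, we have $\rho(b\mid s,\Delta)\ge\rho(b'\mid s,\Delta)+c_0$ for all $b'\neq b$.
- **(R3)** $\rho$ is continuous at tie-free vectors. At any other $\Delta$, it is a convex combination of limits of $\rho$ along tie-free sequences converging to $\Delta$.

Boltzmann-rational policies, $\rho(b\mid s,\Delta)\propto e^{-\beta\Delta_b}$ with $\beta>0$, are regular. So are $\varepsilon$-greedy policies with $0<\varepsilon<1$, and policies that maximise $Q$ plus a noise vector with positive density. A regular model need not be symmetric or monotone, and it may have different biases in different states.

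**Objective and Regret.** Let $V_\gamma(\sigma)=\mathbb E\sum_t\gamma^tr_t$ when $\mathcal A_2$ follows $\rho$, and let $V^*_\gamma(s)$ be the optimal joint value. We measure regret against the optimal joint policy: $\mathscr L(\sigma)=V^*_\gamma(s_0)-V_\gamma(\sigma)$.

## 4 Planning with Suboptimal Agents

We first suppose that $\mathcal A_1$ knows the game and $\rho$. Proofs for this section are in Appendix A.

### 4.1 The Optimal Long-Run Value

The human's value $U$ presumes that she will make no further mistakes. It exceeds the actual value by her total perceived loss.

**Lemma 1.** *For every commitment and every stopping time $\tau\le\infty$,*

$$\mathbb E\,U(h_0)=\mathbb E\Big[\sum_{t<\tau}\gamma^t(r_t+\varphi_t)+\gamma^\tau U(h_\tau)\Big].$$

As $U\le V_\gamma^*$, the regret is at least the total perceived loss. This turns out to be the only constraint on the learner.

**Definition 2.** A *design* is a finitely supported distribution $\mu$ over triples $(s,a,\Delta)$ such that, if $b\sim\rho(\cdot\mid s,\Delta)$ and $s'\sim\mathcal P(\cdot\mid s,a,b)$, then $s'$ has the same law as $s$. Writing $\mu(f)$ for expectations, let

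$$\lambda=\inf_\mu\ \max\{\mu(\ell),\ \mu(\varphi)\}.$$

The gap vectors in a design are chosen freely, as if the learner could fine each action. Note that $\mu(\ell)=g-\mu(r)$.

**Theorem 1.** *Assume (A) and (B), and let $\rho$ be regular. There is a constant $C$ with $V_\gamma(\sigma)\le(g-\lambda)H+C$ for all $\sigma$ and $\gamma$. Moreover,*

$$\lim_{\gamma\to1}\ (1-\gamma)\sup_\sigma V_\gamma(\sigma)=g-\lambda .$$

By the minimax theorem, $\lambda=\max_{\theta\in[0,1]}\inf_\mu\mu(\theta\ell+(1-\theta)\varphi)$. The inner problem is an ordinary average-cost MDP on $\mathcal S$ with actions $(a,\Delta)$, so dynamic programming applies again. For the two models of Kleine Büning et al. (2022), the formula is explicit.

**Corollary 1.** *(i) For Boltzmann-rational partners, $\lambda=0$ for every $\beta>0$. The same holds for any additive noise with positive density and finite mean. (ii) For $\varepsilon$-greedy partners, $g-\lambda$ is the optimal joint gain of the MDP in which $\mathcal A_2$'s action is replaced by a uniform one with probability $\varepsilon$.*

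As an example, take one state and $r(a,b)=(a+b)/2$ with $a,b\in\{0,1\}$. Suppose the human takes the worse action with probability $p(x)$ when its gap is $x$. Every stationary commitment leaves the gap at $1/2$ and loses at least $p(1/2)/2$ per step. For a Boltzmann-rational partner, memory removes this loss.

Now let $p(x)=1/(2+x)$. If she plays $b=0$ with probability $q$, then $\varphi=|1-2q|$. Hence $\lambda=\min_q\max\{q/2,|1-2q|\}=1/5$, which equals the stationary loss. Her mistakes can be made arbitrarily rare, but doing so never pays.

To attain $\lambda$, we first reduce to designs in which the two losses agree.

**Lemma 2.** *Under the assumptions of Theorem 1, for every $\delta\in(0,\kappa)$ there is a design $\mu$ with tie-free gap vectors, an irreducible chain on $\mathcal S$, and $\mu(\ell)=\mu(\varphi)\le\lambda+\delta$.*

The learner implements such a design by recording a *debt*, an amount of reward that it has promised to withhold. Fines increase the debt and true losses reduce it. When the two agree on average, the debt stays small and little is withheld in the end.

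We state this for blocks of $N$ steps. Let $\mathcal C_N$ be the finite set of $N$-step commitments starting in $s_0$ whose coins take values in $\{1,\dots,N\}$ and whose probabilities are multiples of $N^{-3}$. Let $R(\sigma)$ be the expected undiscounted reward collected during the block.

**Lemma 3.** *Under the assumptions of Theorem 1, fix $v:\mathcal S\to\mathbb R$ and $\delta\in(0,\kappa)$. There are $N_1$ and $\eta>0$ such that, for each $N\ge N_1$, some $\sigma\in\mathcal C_N$ has the following property. If $H\ge N^3$ and $\mathcal A_2$'s optimal value after the block is $gH+v'(s_N)$ with $\|v'-v\|_\infty\le\eta$, then $R(\sigma)\ge(g-\lambda-4\delta)N$.*

### 4.2 Stationary Commitments

Without memory, no efficient algorithm can be guaranteed to benefit from modelling the mistakes, unless P = NP. Let $c_\beta=\max_{x\ge0}x/(1+e^{\beta x})$. In the next theorem only, rewards are not normalised to $[0,1]$.

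**Theorem 2.** *Fix $\beta>0$. Let each agent have two actions and let $\mathcal A_2$ be Boltzmann-rational. Committing to $\mathcal A_1$'s part of an optimal joint policy always has regret at most $c_\beta H$. For every $\delta\in(0,c_\beta/2)$, it is NP-hard to distinguish games in which some stationary commitment has regret at most $\delta H$ from games in which all have regret at least $(c_\beta-\delta)H$. This holds for state-only rewards, with $H$ and $\|r\|_\infty$ polynomial in $|\mathcal S|$.*

## 5 Cooperating with Unknown Agents

From now on, $\mathcal A_1$ knows only the sets $\mathcal S$, $A_1$ and $A_2$. Proofs for this section are in Appendix B.

### 5.1 Boltzmann-Rational Responses

Let $L=\lceil|\mathcal S|\log_k(k|A_1|)\rceil$ and fix a surjection from $A_2^L$ onto the plans. We use two routines.

- **Announce.** $\mathcal A_1$ plays uniformly for $L$ steps and decodes $\mathcal A_2$'s actions as a plan.
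- **Obey.** $\mathcal A_1$ plays its part of this plan until $\mathcal A_2$ first deviates from hers.

Let $\sigma^{\mathrm B}$ run Announce, then Obey, and then play uniformly forever. Let $V^{\mathrm u}_\gamma$ be $\mathcal A_2$'s optimal value against uniform play, and write $\operatorname{sp}(f)=\max f-\min f$.

**Proposition 1.** *In any game with $\Gamma=\gamma\min_s(V_\gamma^*(s)-V_\gamma^{\mathrm u}(s))>0$, and for any Boltzmann-rational partner,*

$$\mathscr L(\sigma^{\mathrm B})\le\Big(1+\frac{2H}\Gamma\Big)\Big(L+\frac{L\log k}\beta+\operatorname{sp}(V^*_\gamma)+kH^2e^{-\beta\Gamma/2}\Big).$$

*Under (A) and (B), the right-hand side stays bounded as $\gamma\to1$.*

An uninformed learner with memory thus has bounded regret, even in games where every stationary commitment has regret linear in $H$.

### 5.2 An Algorithm for Unknown Behavioural Models

The commitment $\sigma^{\mathrm B}$ fails with an $\varepsilon$-greedy partner, who soon triggers the uniform play. In general, the learner has to experiment. This raises two difficulties. The human may manipulate the experiments, since she knows how their results will be used. The learner also cannot evaluate them, since it sees no rewards.

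We address the first difficulty by organising play in *cycles*. To *wait* means to play uniformly until the state is $s_0$. A cycle with parameter $N$ starts in $s_0$ and consists of a *block* followed by a *hand-over*. The hand-over is Announce, Obey, $\lceil\sqrt N\rceil$ steps of uniform play, and a wait. The human expects to announce an optimal plan and never to deviate from it. She therefore treats every block as the last one.

We address the second difficulty by asking her to compare recordings. A *script* $\xi$ is an $N$-step Markov joint policy $\xi_t(a,b\mid s)$. To run it, a public coin draws $(a,b)\sim\xi_t(\cdot\mid s_t)$, the learner plays $a$, and the human is expected to play $b$. Fix two actions $b^{(1)},b^{(2)}\in A_2$. The *question* $(\xi,\xi')$ is the following block.

1) $\mathcal A_1$ plays uniformly for one step. The human's action is her *answer*.
2) After answer $b^{(1)}$ or $b^{(2)}$, the learner waits and then runs $\xi$ or $\xi'$, respectively.
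3) After any other answer, or as soon as she departs from the script, the block ends with $N^2$ steps of uniform play.

Only the answer is recorded. It does not matter whether she actually completes the script.

> **Algorithm 1: Universal Commitment $\sigma^\circ$**
>
> **for** epochs $N=1,2,\dots$, using cycles with parameter $N$ and $M_N=N^5|\mathcal C_N|$:
>
> 1. For each $\sigma\in\mathcal C_N$, run $M_N$ cycles with block $\sigma$. Let $\xi^\sigma_t(\cdot\mid s)$ be the empirical law of $(a_t,b_t)$ given $s_t=s$ in these blocks, or the uniform law if there is no such visit.
> 2. For each pair $\{\sigma,\sigma'\}$, run $M_N$ cycles with the question $(\xi^\sigma,\xi^{\sigma'})$. The winner is $\sigma$ if $b^{(1)}$ is answered at least as often as $b^{(2)}$, and $\sigma'$ otherwise.
> 3. Let $\hat\sigma_N$ have the most wins. Run $2^N(n_1+\dots+n_{N+1})$ cycles with block $\hat\sigma_N$, where $n_i$ is the predetermined number of cycles in lines 1 and 2 of epoch $i$.

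**Theorem 3.** *The commitment $\sigma^\circ$ depends only on $\mathcal S$, $A_1$ and $A_2$. For every transition function and reward satisfying (A) and (B), and every regular behavioural model,*

$$\lim_{\gamma\to1}(1-\gamma)V_\gamma(\sigma^\circ)=\lim_{\gamma\to1}(1-\gamma)\sup_\sigma V_\gamma(\sigma)=g-\lambda .$$

The proof uses two further lemmas under the same assumptions. In both, $H$ is sufficiently large and $N^3\le H$. Constants depend on $\mathcal P$, $r$ and $\rho$, but not on $\gamma$, $N$ or the history.

**Lemma 4.** *(a) The expected sum of $\ell$ is $O(N^2)$ over a cycle of epoch $N$, and $O(\sqrt N)$ over its hand-over. (b) There are $N_0$ and functions $v_\gamma$, converging as $\gamma\to1$, with the following property. If a block of epoch $N\ge N_0$ ends in state $s$, then $\mathcal A_2$'s optimal value at that point is exactly $gH+v_\gamma(s)$.*

By (b), her behaviour in a block depends only on the block and on the history within it. Hence $R(\sigma)$ is the same whenever $\sigma$ is run.

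**Lemma 5.** *With probability tending to one as $N\to\infty$, uniformly in $\gamma$, we have $R(\hat\sigma_N)\ge\max_{\sigma\in\mathcal C_N}R(\sigma)-O(1)$.*

*Proof Sketch of Theorem 3.* By Lemmas 3 and 4(b), some candidate loses about $\lambda$ per step. By Lemma 5, the selected candidate is nearly as good. The hand-overs and experiments contribute a vanishing share of the loss. ∎

## 6 Discussion and Future Work

Over long horizons, the value of assistance is determined by a balance between true and perceived losses, and the learner can reach this value without prior knowledge of its partner.

Theorem 3 is asymptotic. Algorithm 1 enumerates a very large class, and we have an efficient commitment with a finite-horizon bound only for Boltzmann-rational partners. Efficient rates for other parametric families remain open. Assumption (A) excludes tasks with irreversible progress, such as the Maze-Maker environment. Assumption (B) cannot simply be dropped: if $|A_1|=1$, a Boltzmann-rational partner can lose a constant per step although $\lambda=0$.

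As in Kleine Büning et al. (2022), the human responds to optimal $Q$-values and so does not anticipate her own mistakes. Our proofs depend on this. They do not cover entropy-regularised planners, or choice rules that change when a constant is added to all $Q$-values.

The results also give a reason for caution. Under a standard model of human choice, an assistant that fully shares the human's objective can gain by promising to withhold help after her mistakes. It would be useful to know how much value is lost when such promises are forbidden.

## A Proofs for Section 4

Under (A), summing the definition of $\ell$ shows that for any joint behaviour, from any history,

$$\mathbb E\sum_t\gamma^tr_t=gH-\mathbb E\sum_t\gamma^t\ell_t+O(1),\qquad \mathbb E\sum_{t<N}r_t=gN-\mathbb E\sum_{t<N}\ell_t+O(1).\tag{1}$$

In particular, $U\le V^*_\gamma=gH+O(1)$. The human's MDP under uniform play is also communicating. The same argument gives $V^{\mathrm u}_\gamma=(g-\kappa)H+O(1)$, and optimal $N$-step values $(g-\kappa)N+O(1)$ in that MDP.

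### A.1 Proof of Lemma 1

For every $b$, we have $U(h_t)=\Delta_b(h_t)+\mathbb E[r_t+\gamma U(h_{t+1})\mid h_t,b_t=b]$. Average over $b\sim\rho$, multiply by $\gamma^t\mathbf 1\{t<\tau\}$, take expectations and sum over $t$. ∎

### A.2 Proof of Theorem 1

We prove the upper bound here. The matching lower bound is proved in Appendix B.4.

Let $m$ be the normalised discounted occupancy measure of $(s_t,a_t,\Delta(h_t))$ under $\sigma$. Given $h_t$, the actions are independent and $b_t\sim\rho$. Hence $m(r)=(1-\gamma)V_\gamma(\sigma)$, and Lemma 1 gives

$$m(\varphi)\le g-m(r)+O(1-\gamma).$$

The laws $p$ and $p'$ of $s$ and $s'$ under $m$ satisfy $p=(1-\gamma)\delta_{s_0}+\gamma p'$, so $\|p'-p\|_1\le2(1-\gamma)$.

We now correct $m$ to a design. Let $P_0$ be the state chain when $a$ is uniform and $\Delta=0$. It is irreducible by (A) and (R1). Thus $\nu(I-P_0)=p'-p$ has a solution with $\|\nu\|_1=O(1-\gamma)$. Adding a multiple of the stationary law of $P_0$ makes $\nu$ non-negative and preserves this bound.

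Add to $m$ the measure with state marginal $\nu$, uniform $a$ and $\Delta=0$, and normalise. In the resulting $\mu$, the states $s$ and $s'$ have the same law, and

$$\max\{g-\mu(r),\mu(\varphi)\}\le g-m(r)+O(1-\gamma).$$

These properties involve finitely many expectations, so Carathéodory's theorem gives a finitely supported $\mu$ with the same properties. Therefore $\lambda\le g-(1-\gamma)V_\gamma(\sigma)+O(1-\gamma)$. ∎

### A.3 Proof of Corollary 1

For $B>0$, let $\mu_B$ be a design in which $\mathcal A_1$ follows $\pi^*$, the action that $\pi^*$ prescribes to $\mathcal A_2$ has gap $0$, and all others have gap $B$. Let $p_B$ be the probability under $\mu_B$ that she departs from $\pi^*$. By (R1), $p_B>0$. With $\ell_{\max}=\max\ell$,

$$\mu_B(\varphi)=Bp_B,\qquad\mu_B(\ell)\le\ell_{\max}\,p_B.\tag{2}$$

(i) For a Boltzmann-rational partner, $p_B\le ke^{-\beta B}$. For additive noise $Z$ with finite mean, $p_B\le\mathbb P(\operatorname{sp}(Z)\ge B)=o(1/B)$. Let $B\to\infty$.

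(ii) Every design is a stationary occupancy measure of the perturbed MDP, so $\mu(r)$ is at most its optimal gain. Conversely, an optimal plan of that MDP is induced by tie-free gap vectors that are arbitrarily small, and then $\mu(\varphi)$ is arbitrarily small. ∎

### A.4 Proof of Lemma 2

Mixtures of designs are designs. Let $\mu^{\mathrm u}$ be the design with uniform $a$ and one fixed tie-free gap vector with entries at most $\delta$. Its chain is irreducible, and

$$\mu^{\mathrm u}(\varphi)\le\delta<\kappa\le\mu^{\mathrm u}(\ell).$$

Take a design with both losses below $\lambda+\delta$. Mixing in a small amount of $\mu^{\mathrm u}$ makes its chain irreducible on $\mathcal S$.

Next, in each conditional law $\mu(\cdot\mid s)$, use (R3) to replace every tied vector by a finite mixture of nearby tie-free vectors. This changes the transition matrix and the conditional losses arbitrarily little. The stationary law of an irreducible chain is continuous in its transition matrix. We therefore obtain a tie-free irreducible design $\mu$ with both losses below $\lambda+\delta$.

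If $\mu(\ell)<\mu(\varphi)$, mix $\mu$ with $\mu^{\mathrm u}$ until the losses agree. Their common value is at most $\max\{\mu(\varphi),\delta\}\le\lambda+\delta$.

If $\mu(\ell)>\mu(\varphi)$, mix $\mu$ with $\mu_B$ for some $B>\ell_{\max}$ until they agree. By (2), the weight $\theta$ of $\mu_B$ satisfies $\theta p_B(B-\ell_{\max})\le\mu(\ell)\le1$. The common value is thus at most $\mu(\ell)+\ell_{\max}/(B-\ell_{\max})$, which is below $\lambda+\delta$ for large $B$.

In both cases $\mu$ keeps positive weight, so the chain remains irreducible. ∎

### A.5 Proof of Lemma 3

Take $\mu$ from Lemma 2. In this proof, constants may also depend on $\mu$, $\delta$ and $v$.

**An exact construction.** First consider the undiscounted $N$-step problem with terminal payoff $v$. Start with debt $d_0=\kappa\delta N/2$. In step $t$, a public coin draws $(a_t,\Delta_t)\sim\mu(\cdot\mid s_t)$. The learner plays $a_t$ and sets

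$$d_{t+1}=d_t+\Delta_{t,b_t}-(g-r_t).$$

It stops at the first time $\tau$ with $\tau\ge(1-\delta)N$ or $|d_\tau-d_0|>\kappa\delta N/4$. Put $z_t=(N-t)g-d_t$.

From time $\tau$, committing to an optimal joint policy gives $\mathcal A_2$ the optimal value $(N-\tau)g+O(1)$. Uniform play gives her $(N-\tau)(g-\kappa)+O(1)$. We have $N-\tau\ge\delta N-1$ and

$$\kappa\delta N/4-O(1)\le d_\tau\le3\kappa\delta N/4+O(1).$$

For large $N$, the number $z_\tau$ therefore lies between these two values. At time $\tau$, the learner chooses between the two continuations by a public coin, weighted so that her expected optimal value is exactly $z_\tau$.

By backward induction, her optimal value before the coin of each step $t\le\tau$ is $z_t$. Indeed, for $t<\tau$, action $b$ has $Q$-value

$$r(s_t,a_t,b)+z_{t+1}=z_t-\Delta_{t,b},$$

whatever the next state is. Hence her gap vector in step $t$ is exactly $\Delta_t$.

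**Perturbation.** Round all probabilities to multiples of $N^{-3}$, keeping zero entries. The supports have bounded size, so for large $N$ this gives $\sigma\in\mathcal C_N$. Under any policy of $\mathcal A_2$, rounding changes the law of the remaining trajectory by $O(N^{-2})$ in total variation. It thus changes her $Q$-values by $O(1/N)$.

Now introduce discounting and the terminal value $gH+v'$. Apart from the term $\gamma^{N-t}gH$, which is common to all actions, this changes them by at most $\eta+O(N^2/H)$.

Before $\tau$, her actual gap vector is therefore within $2\eta+O(1/N)$ of $\Delta_t$. The model $\rho$ is continuous at each of the finitely many possible $\Delta_t$. So the conditional law of $(a_t,\Delta_t,b_t)$ is within $\omega$ in total variation of its law under $\mu(\cdot\mid s_t)$, where $\omega\to0$ as $\eta\to0$ and $N\to\infty$.

**The reward.** Let $f$ be a function of $(s,a,\Delta,b)$, and let $P_\mu$ be the chain of $\mu$. By irreducibility, some $\psi$ solves $\psi-P_\mu\psi=\mu(f\mid\cdot)-\mu(f)$. For $t<\tau$, the variables $f_t-\mu(f)+\psi(s_{t+1})-\psi(s_t)$ are bounded and have conditional mean $O(\omega)$. The $L^2$ bound for stopped martingales gives

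$$\mathbb E\Big|\sum_{t<\tau}(f_t-\mu(f))\Big|=O(\sqrt N+\omega N).\tag{3}$$

Take $f=r+\Delta_b$. Then $\mu(f)=g-\mu(\ell)+\mu(\varphi)=g$, and the sum in (3) equals $d_\tau-d_0$. For small $\eta$ and large $N$, Markov's inequality gives $\mathbb P(\tau<(1-\delta)N)\le\delta$. Hence $\mathbb E\tau\ge(1-2\delta)N$.

Finally take $f=r$. Since rewards lie in $[0,1]$, for small $\eta$ and large $N$ we get

$$R(\sigma)\ge\mu(r)\,\mathbb E\tau-\delta N\ge(g-\lambda-4\delta)N.\qquad∎$$

### A.6 Proof of Theorem 2

Under $\mathcal A_1$'s part of an optimal joint policy, $U=V_\gamma^*$ and $\varphi\le c_\beta$. Lemma 1 gives the first claim.

It is NP-hard to distinguish $n$-vertex graphs with an independent set of size at least $n^{3/4}$ from those with none larger than $n^{1/4}$ (Zuckerman, 2007). We may assume that $n$ is large and the graph has an edge. Fix a rational $x_0>0$ with $x_0/(1+e^{\beta x_0})>c_\beta-\delta/2$. Put $H=n$, $Z=n^5$ and $q=\lceil\sqrt n\rceil/Z$. The game is as follows.

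- From $s_0$, it moves to a uniformly random edge, where $\mathcal A_2$ chooses an endpoint.
- At a vertex, $\mathcal A_1$ moves to a state $o$, either directly or through a penalty state with reward $-Z$.
- In $o$, and in a further state $o'$ with reward $-x_0$, the first action of $\mathcal A_2$ leads to $o$. Her second action leads to a uniformly random vertex with probability $q$, and to $o'$ otherwise.

All other rewards are zero, so $V_\gamma^*(s_0)=0$. A stationary commitment is described by the probabilities $y_u$ of choosing the penalty at each vertex $u$. We have $U(o)=0$, $U(o')=-x_0$ and $U(u)=-\gamma Zy_u$. In $o$ and $o'$, the second action therefore has gap

$$x=\gamma(1-q)x_0+\gamma^2\frac{\lceil\sqrt n\rceil}n\sum_uy_u .$$

With $E$ the edge set, Lemma 1 gives

$$\mathscr L=\frac{\gamma^3Z}{|E|}\sum_{\{u,u'\}\in E}\min\{y_u,y_{u'}\}+\mathbb E\sum_t\gamma^t\varphi_t .$$

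If there is an independent set of size at least $n^{3/4}$, let $y$ be its indicator. The first term vanishes, and every gap is either zero or at least $\gamma^2n^{1/4}$. Hence $\mathscr L=o(H)$.

In the other case, consider any $y$ with $\mathscr L\le c_\beta H$. An edge with $y_u,y_{u'}>1/n$ would contribute at least $\gamma^3n^2>c_\beta H$. So $\{u:y_u>1/n\}$ is independent, and $\sum_uy_u\le n^{1/4}+1$. It follows that $x=x_0+o(1)$. At each time $t\ge4$, the state lies in $\{o,o'\}$ with probability at least $1-2q$. Therefore $\mathscr L\ge(c_\beta-\delta)H$ for large $n$. ∎

## B Proofs for Section 5

### B.1 Proof of Proposition 1

Let $\tau$ be the first time $t\ge L$ with $V^*_\gamma(s_t)-U(h_t)\ge\Gamma/2$. This inequality holds after any deviation. So Obey is running for $L\le t<\tau$.

At such a time, a deviation has $Q$-value at most $V^*_\gamma(s_t)-\Gamma$. Its gap lies in $[\Gamma/2,H]$, and hence $\varphi_t\le kHe^{-\beta\Gamma/2}$. For $t<L$, we have $\varphi_t\le(\log k)/\beta$, because $\beta\varphi$ is at most the entropy of $\rho$. Since she can announce an optimal plan, $U(h_0)\ge V^*_\gamma(s_0)-\operatorname{sp}(V^*_\gamma)-L$.

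Let $D$ be the second factor in the claimed bound. Lemma 1 and the optimality of $V_\gamma^*$ give

$$V^*_\gamma(s_0)-D\le\mathbb E\Big[\sum_{t<\tau}\gamma^tr_t+\gamma^\tau U(h_\tau)\Big]\le V_\gamma^*(s_0)-\frac\Gamma2\,\mathbb E\gamma^\tau .$$

Thus $\mathbb E\gamma^\tau\le2D/\Gamma$. The left inequality and $U\le H$ then yield $\mathscr L\le D+2HD/\Gamma$. Under (A) and (B), we have $\Gamma=\kappa H+O(1)$ and $\operatorname{sp}(V^*_\gamma)=O(1)$. ∎

### B.2 Proof of Lemma 4

Below, *value* means $\mathcal A_2$'s optimal value. All gaps are at most $H$, so by (A) and (R1) every cycle ends almost surely. We first record the effect of uniform play.

**Lemma B.1.** *Suppose that a period of uniform play is followed by value $y+O(1)$, for a number $y\le gH+O(1)$.*

*(i) If the period has $j\le H$ steps, the value before it is*

$$(g-\kappa)H+\gamma^j\big(y-(g-\kappa)H\big)+O(1)\ \le\ gH-\kappa j/2+O(1).$$

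*(ii) If the period is a wait and $y\ge(g-\kappa)H$, the value is $y+O(1)$ throughout, and the expected length of the wait under $\rho$ is $O(1)$.*

*Proof.* (i) Her Bellman operator under uniform play is monotone and maps $V^{\mathrm u}_\gamma+c$ to $V^{\mathrm u}_\gamma+\gamma c$ for constants $c$. This gives the formula. The inequality uses $1-\gamma^j\ge j/(2H)$.

(ii) Let $\tau$ be the end of the wait. If she plays uniformly, $\mathbb E\tau=O(1)$ by (A). Her value is thus at least $y\,\mathbb E\gamma^\tau-O(1)\ge y-O(1)$. Under any policy, her payoff from state $s$ is at most

$$V^{\mathrm u}_\gamma(s)+\mathbb E\gamma^\tau\,\big(y-V^{\mathrm u}_\gamma(s_0)\big)+O(1)\le y+O(1).$$

All gaps during the wait are therefore $O(1)$. The bound on its length follows from (R1) and (A). ∎

**The value of deviating.** Fix the history up to the end of a block. Algorithm 1 ignores what happens in the hand-over, so the value at the start of the next cycle is a single number $y$. She could play uniformly through the next block, which then has expected length $O(N^2)$, and afterwards announce and follow $\pi^*$. By (1) and $N^3\le H$,

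$$y\ge gH-O(N^2)=gH-o(H).$$

Let $K=\lceil\sqrt N\rceil$. By Lemma B.1, every deviation during Obey has $Q$-value $X+O(1)$, for one number $X$ with

$$gH-o(H)\le X\le gH-\kappa K/2+O(1).\tag{4}$$

**The value of a plan.** Let $V_\gamma^\pi$ and $g^\pi\le g$ be the discounted value and the gain of a plan $\pi$. The difference $V_\gamma^\pi(s)-g^\pi(s)H$ converges as $\gamma\to1$ (Puterman, 1994, Section 8.2). Call $(\pi,s)$ *good* if $g^\pi(s)=g$, and *bad* otherwise.

Consider a recurrent class of $\pi$ with gain $g'<g$. There are finitely many such classes over all plans, so (4) gives $X\ge g'H$ for large $H$. Starting in this class and deviating at a stopping time $\tau$ yields

$$V^\pi_\gamma(s)+\mathbb E\big[\gamma^\tau(X-V^\pi_\gamma(s_\tau))\big]+O(1)\le X+O(1).$$

Deviating at once attains $X+O(1)$. The value on the class is thus $X+O(1)$, and all gaps there are $O(1)$.

**Part (a).** During Obey, the expected time spent in transient states of the plan is $O(1)$. In a recurrent class of gain below $g$, the gaps are bounded, so by (R1) she deviates after $O(1)$ expected steps. In a recurrent class of gain $g$, the loss $\ell\ge0$ has stationary mean zero and therefore vanishes along the plan.

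Announce, the deviating step and the final wait take $O(1)$ expected steps, and there are $K$ further steps of uniform play. This gives the bound $O(\sqrt N)$.

A block has at most $N^2+N+1$ steps, apart from the wait in a question. The value after that wait does not depend on its path, and it is at least $gH-O(N^2)$ as above. By Lemma B.1(ii), the wait has expected length $O(1)$. This proves (a).

**Part (b).** The good states of a plan are closed under it, and $V^\pi_\gamma=gH+O(1)$ on them. For large $N$, (4) makes every deviation from a good state strictly worse than continuing. So $V^\pi_\gamma$ solves her optimality equation there, and the value at a good pair is exactly $V^\pi_\gamma(s)$.

From a bad pair, the plan reaches a recurrent class of gain below $g$ within $|\mathcal S|$ steps with probability at least some constant $p_0>0$. Under any policy, she therefore deviates or enters such a class within $|\mathcal S|$ steps with probability at least $p_0$. By (4) and $U\le gH+O(1)$, the value at a bad pair is at most $gH-p_0\kappa K/2+O(1)$.

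There are finitely many deterministic rules for acting during Announce. Call a rule *safe* if it ends in a good pair with probability one. An unsafe rule ends in a bad pair with probability at least some constant $p_1>0$. It therefore yields at most $gH-p_0p_1\kappa K/2+O(1)$. Announcing $\pi^*$ is safe and yields $gH-O(1)$.

For $N\ge N_0$, the value at the start of Announce in state $s$ is consequently

$$gH+v_\gamma(s):=\max_{\text{safe rules}}\ \mathbb E\Big[\sum_{t<L}\gamma^tr_t+\gamma^LV^\pi_\gamma(s_L)\Big],$$

where $\pi$ is the announced plan. This depends neither on $N$ nor on the history. After subtracting $gH$, each of the finitely many expectations converges as $\gamma\to1$. Hence so does $v_\gamma$. ∎

### B.3 Proof of Lemma 5

Let $N\ge N_0$. By Lemma 4(b), repeated runs of a given block are independent and identically distributed. For a script $\xi$, let $R(\xi)$ be its expected undiscounted reward when it is followed exactly from $s_0$.

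**The scripts are accurate.** Let $p_t(s,a,b)$ be the law of step $t$ in block $\sigma$, and let $\hat p_t$ be its empirical version. By Hoeffding's inequality, $|\hat p_t-p_t|\le N^{-2}$ for all entries, steps and candidates, except with probability $O(N|\mathcal C_N|e^{-2N|\mathcal C_N|})$.

By induction on $t$, the Markov joint policy $p_t(a,b\mid s)$ has the marginals $p_t$. It therefore has reward $R(\sigma)$. Coupling it with $\xi^\sigma$ gives

$$|R(\xi^\sigma)-R(\sigma)|\le N\sum_{t,s}p_t(s)\,\big\|\xi^\sigma_t(\cdot\mid s)-p_t(\cdot\mid s)\big\|_1\le2N\sum_t\|\hat p_t-p_t\|_1=O(1).$$

**The answers are informative.** The value at the end of a question is $gH+O(1)$. By Lemma B.1(i), triggering the $N^2$ uniform steps yields at most $gH-\kappa N^2/2+O(1)$. Completing the script from any point yields at least $gH-N-O(1)$. For large $N$, completing it is therefore optimal.

As $N^2\le H$, the value at the start of $\xi$ is then $gH-gN+R(\xi)+O(1)$. By Lemma B.1(ii), the $Q$-value of the corresponding answer is the same up to $O(1)$. All answers other than $b^{(1)}$ and $b^{(2)}$ have gap at least $\kappa N^2/2-O(N)$.

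By (R2), there is thus a constant $C_1$ with the following property for large $N$. If the rewards of the two scripts differ by at least $C_1$, the better one is answered with probability at least $c_0$ higher than the worse one. By Hoeffding's inequality, the better script wins in all such pairs, except with probability $|\mathcal C_N|^2e^{-c_0^2M_N/2}$.

**The selection is good.** Outside these two events, whenever $\sigma$ beats $\sigma'$ we have $R(\sigma)\ge R(\sigma')-O(1)$. We finish with the tournament argument used by Ajtai et al. (2009). If $\sigma$ beat $\hat\sigma_N$ and also every candidate that $\hat\sigma_N$ beats, it would have more wins than $\hat\sigma_N$. So $\hat\sigma_N$ beats every other candidate directly or through one intermediary, and the claim follows. ∎

### B.4 Proof of Theorem 3

Fix $\delta\in(0,\kappa)$ and apply Lemma 3 with $v=\lim_{\gamma\to1}v_\gamma$. For large $H$, we have $\|v_\gamma-v\|_\infty\le\eta$. By Lemmas 3, 4 and 5 and equation (1), there is $N_2$, independent of $\gamma$, such that for $N_2\le N\le H^{1/3}$ the expected sum of $\ell$ over each cycle in line 3 of epoch $N$ is at most $(\lambda+5\delta)N$.

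Number all cycles by $j$. Let $N(j)$ be the epoch of cycle $j$, and put $T_j=\sum_{i<j}N(i)$. These numbers are deterministic. Every block of epoch $N$ has at least $N$ steps, so cycle $j$ starts no earlier than $T_j$.

Define $e_j=(\lambda+5\delta)N(j)$ for the cycles in line 3 of epochs $N\ge N_2$. For all other cycles, define $e_j=C_2N(j)^2$, with the constant $C_2$ from Lemma 4(a). The sequence $(e_j)$ does not depend on $\gamma$. It bounds the expected loss of cycle $j$ whenever $N(j)^3\le H$.

Let cycle $j$ belong to epoch $N\ge2$. The cycles $i\le j$ of the second kind contribute at most $C_2N^2(n_1+\dots+n_N)+O_\delta(1)$ to $\sum_{i\le j}e_i$. Line 3 of the previous epoch ensures that $T_j\ge2^{N-1}(n_1+\dots+n_N)$. It follows that

$$\sum_{i\le j}e_i\le(\lambda+6\delta)T_j+O_\delta(1)\quad\text{for all }j.$$

Summation by parts now gives

$$\sum_j\gamma^{T_j}e_j=(1-\gamma)\sum_{t\ge0}\gamma^t\sum_{j:\,T_j\le t}e_j\le(\lambda+6\delta)H+O_\delta(1).$$

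The epochs with $N^3>H$ start no earlier than time $2^{H^{1/3}-1}$, so their discounted loss is $o(1)$. Since $\ell\ge0$, equation (1) yields

$$V_\gamma(\sigma^\circ)\ge(g-\lambda-6\delta)H-O_\delta(1).$$

Letting $\gamma\to1$ and then $\delta\to0$ gives $\liminf_{\gamma\to1}(1-\gamma)V_\gamma(\sigma^\circ)\ge g-\lambda$. Together with the upper bound of Appendix A.2, this proves Theorem 3 and completes the proof of Theorem 1. ∎
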